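# Binomial step-size parameters give exponential accuracy for nondegenerate minimum-norm fixed points of piecewise affine nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krasnosel'skiĭ–Mann type algorithm of Artsawang et al. reaches the least-norm fixed point $\hat x$ of a nonexpansive mapping by multiplying its iterates by scalars $\sigma_n\in[0,1]$. We ask how accurate it can be after $N$ steps if these scalars are chosen well. We treat piecewise affine nonexpansive mappings of $\mathbb R^k$, with constant relaxation and without inertial or error terms. If $\hat x$ satisfies strict complementarity, an explicit choice that depends only on $N$ gives an error $O(e^{-cN})$. Halpern's iteration is included, and the fixed point need not be unique. Conversely, every polyhedron that avoids the origin and violates this hypothesis is the fixed point set of such a mapping whose best error, starting from the origin, has order $1/N$. For $l_1$-regularized image restoration, the hypothesis holds for every blur operator and almost every observation. Among the exceptional problems, every order $N^{-r}$, $r=1,2,\dots$, occurs as the best error from the origin.

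*2020 Mathematics Subject Classification.* 47H09, 47J26, 65K10, 90C25.

*Key words and phrases.* Halpern iteration, minimum-norm fixed point, piecewise affine mapping, Euler means, image restoration problem.

## 1. Introduction

We work in $\mathbb R^k$ with the Euclidean norm. We write $I$ for the identity and $F(T)$ for the fixed point set of $T$. The metric projection onto a closed convex set $C$ is $P_C$, and its normal cone at $x$ is $N_C(x)$. A mapping $T:\mathbb R^k\to\mathbb R^k$ is called

(i) *nonexpansive* if $\|Tu-Tv\|\le\|u-v\|$ for all $u,v$;

(ii) *piecewise affine* if $\mathbb R^k$ is a finite union of closed convex polyhedra on each of which $T$ is affine.

Both properties are preserved by compositions and convex combinations. They arise together in the image restoration problem
$$\min_{x\in\mathbb R^k}\ \tfrac12\|\Gamma x-y\|^2+\tau\|x\|_1,\tag{1.1}$$
with blur matrix $\Gamma$, observation $y$ and $\tau>0$. Its solutions are the fixed points of a piecewise affine nonexpansive mapping. When there are several, it is customary to select the one of least norm.

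**Minimum-Norm Fixed Point Problem:** find $\hat x=P_{F(T)}(0)$.

In 1967, Halpern [13] approached this problem by the iteration $x_{n+1}=\sigma_nTx_n$. Wittmann [23] proved that it converges to $\hat x$ when $\sigma_n\in[0,1]$ and
$$\sigma_n\to1,\qquad\sum(1-\sigma_n)=\infty,\qquad\sum|\sigma_{n+1}-\sigma_n|<\infty.\tag{1.2}$$
Boţ, Csetnek and Meier [4] put the same factors into the Krasnosel'skiĭ–Mann iteration. In 2024, Artsawang et al. [1] proved, under (1.2) and conditions on the other parameters, convergence to $\hat x$ of
$$(\textbf{Algorithm 1})\quad\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-a_n)Ty_n,\\ x_{n+1}=\sigma_nz_n+b_n(T\sigma_nz_n-\sigma_nz_n)+\varepsilon_n.\end{cases}$$

Their experiments on (1.1) use $\sigma_n=1-1/(100n+1)$, for which $\sigma_1\cdots\sigma_n$ has order $n^{-1/100}$. If $T$ is the projection onto a line, this product governs the error along the line. Making $1-\sigma_n$ larger reduces that error, but pulls the iterates off the line. This conflict suggests our question: **how close to $\hat x$ can the algorithm come in $N$ steps, with the best choice of the $\sigma_n$?**

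The factor $1-a_n$ can be merged into $\sigma_n$. The inertial and error terms are summable perturbations in [1], and we set them to zero (see Remark 3.2). We fix $b_n=b\in[0,1)$ and put $T_b=(1-b)I+bT$ and $S=T\circ T_b$. Then $z_n=Tx_n$ satisfies
$$z_{n+1}=S(\sigma_nz_n),\qquad n\ge0.\tag{1.3}$$
Here $F(S)=F(T)$, since $z=Sz$ implies $\|z-Tz\|\le b\|z-Tz\|$. For $b=0$ we recover Halpern's iteration. Also,
$$\|z_{n+1}-\hat x\|\le\|x_{n+1}-\hat x\|\le\sigma_n\|z_n-\hat x\|+(1-\sigma_n)\|\hat x\|.\tag{1.4}$$
So lower bounds for the error of $z_n$ hold for $x_n$, and upper bounds transfer after one step with $\sigma_n=1$. The best error from the origin is
$$E_N(S)=\inf\{\|z_N-\hat x\|:\ \sigma_0=0,\ \sigma_1,\dots,\sigma_{N-1}\in[0,1]\}.$$
The scalars may be tailored to $S$, so a lower bound for $E_N(S)$ also covers adaptive rules.

The standard rates for iterations of this kind are $O(1/N)$ bounds on the residual [8, 17, 20]. The episodic scheme of Chen [7] is geometric in the number of phases, but its bound is again $O(1/N)$ in the number of steps. Linear rates are known for contractions [19], where the fixed point is unique, and for restarted methods [18], which move the anchor and so do not select $\hat x$. Adaptive anchoring is studied in [14, 22]. Its parameters can be summable, as in the experiments of [14], and then nothing forces the limit to be $\hat x$. Exact regularization [12] applies when the regularized solution equals $\hat x$, which typically fails for (1.1). Dykstra's method is linear on polyhedra [11], but it uses the individual constraints. We know of no earlier exponential bound for the distance from (1.3) to $\hat x$ that covers general piecewise affine nonexpansive mappings with generic data.

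We use the **binomial parameters of order $N$**,
$$\sigma_n=\frac{\binom N0+\dots+\binom N{n-1}}{\binom N0+\dots+\binom Nn},\qquad0\le n\le N,\tag{1.5}$$
so that $\sigma_0=0$. For affine mappings, the choice $\sigma_n=n/(n+1)$ produces Cesàro means [23], while (1.5) produces the classical Euler means, which are Krasnosel'skiĭ iterates. For nonlinear mappings this identity fails, and the Krasnosel'skiĭ iteration generally misses $\hat x$.

Let $S$ be piecewise affine and nonexpansive. In Section 3 we show that (1.5) gives an exponentially small error under strict complementarity (Theorem 3.1). No averagedness is assumed, and the orbit need not settle in one affine piece. We also give a version that obeys (1.2) (Theorem 3.2), and show that the hypothesis on the fixed point set is exact when $\hat x\ne0$ (Theorem 3.3). Section 4 treats monotone inclusions and other anchors. Section 5 verifies the hypothesis for (1.1) for almost every $y$, and constructs exceptional instances with $E_N$ of any prescribed order $N^{-r}$, $r\in\mathbb N$.

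## 2. Preliminaries

In Sections 2 and 3, $S:\mathbb R^k\to\mathbb R^k$ is nonexpansive, $F=F(S)\ne\emptyset$, $\hat x=P_F(0)$ and $\alpha_n=1-\sigma_n$.

**Lemma 2.1.**

(1) (Browder [5]) *For $\alpha\in(0,1]$, let $\xi(\alpha)$ be the unique solution of $\xi=S((1-\alpha)\xi)$. Then $\xi(\alpha)\to\xi(0):=\hat x$ as $\alpha\to0$.*

(2) (Baillon [2]) *For every $x$, the means $\frac1m\sum_{j<m}S^jx$ converge to a point of $F$.*

(3) ([6, Theorem 1.6.15]) *A nonexpansive mapping of a compact metric space onto itself is an isometry.*

The next lemma combines known arguments. The rationality of the path $\xi$ goes back to Kohlberg [16], and the last estimate uses a recursion of the type in [20].

**Lemma 2.2.** *Let $S$ be piecewise affine.*

(1) *There are $\rho>0$ and a positively homogeneous nonexpansive mapping $G$ such that $S(\hat x+w)=\hat x+Gw$ for $\|w\|\le\rho$.*

(2) *The path $\xi$ is Lipschitz on $[0,1]$, say with constant $\Lambda$.*

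(3) *If $\alpha_p\ge\dots\ge\alpha_n$ in (1.3), then*
$$\|z_n-\hat x\|\le\sigma_p\cdots\sigma_{n-1}\|z_p-\hat x\|+2\Lambda\alpha_p.$$

(4) *$E_N(S)\le4\Lambda/(N+1)$ for $N\ge1$.*

*Proof.* (1) Choose a closed ball about $\hat x$ that meets only pieces containing $\hat x$. Then $S$ is affine on each radius of this ball. Extend $w\mapsto S(\hat x+w)-\hat x$ by homogeneity. The extension is nonexpansive by scaling.

(2) The path is continuous, by Lemma 2.1(1) and the inequality
$$\alpha\|\xi(\alpha)-\xi(\alpha')\|\le|\alpha-\alpha'|\,\|\xi(\alpha')\|.$$
The full-dimensional pieces cover $\mathbb R^k$. On such a piece, $Sx=Ax+a$ with $\|A\|\le1$. The point $\xi(\alpha)$ lies in the piece exactly when $(I-(1-\alpha)A)^{-1}a$ does, and then the two points coincide. This condition consists of finitely many rational inequalities in $\alpha$. Hence $(0,1]$ is a finite union of intervals and points on each of which $\xi$ is a bounded rational function. This proves (2).

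(3) The numbers $e_n=\|z_n-\xi(\alpha_n)\|$ satisfy
$$e_{n+1}\le\sigma_ne_n+\Lambda|\alpha_{n+1}-\alpha_n|.\tag{2.1}$$
Thus $e_n\le\sigma_p\cdots\sigma_{n-1}e_p+\Lambda(\alpha_p-\alpha_n)$. Now use $\|\xi(\alpha)-\hat x\|\le\Lambda\alpha$ at $\alpha_p$ and $\alpha_n$.

(4) For $\alpha_n=2/(n+2)$, induction in (2.1) gives $e_n\le2\Lambda/(n+1)$ for $n\ge1$. Add $\Lambda\alpha_n$. □

For the parameters (1.5), write
$$\beta_n=2^{-N}\binom Nn,\qquad\pi_n=\sum_{j<n}\beta_j.$$
Then $\sigma_n=\pi_n/\pi_{n+1}$, $\alpha_n=\beta_n/\pi_{n+1}$ and $\pi_{N+1}=1$.

**Lemma 2.3.** *Let $N^{-1/2}\le\delta\le1/20$, suppose that $p=(\frac12-\delta)N$ is an integer, and put $q=N-p$. Then:*

(1) *$\alpha_n$ is nonincreasing and $\alpha_p\le9\delta$;*

(2) *$|\beta_n/\beta_{n+1}-1|\le5\delta$ for $p\le n<q$;*

(3) *each of $\pi_p$, $\beta_q$ and $1-\pi_q$ is at most $e^{-2\delta^2N}$.*

*Proof.* The ratio $\beta_{j-1}/\beta_j=j/(N-j+1)$ increases with $j$. Therefore $1/\alpha_n=\sum_{i=0}^n\beta_{n-i}/\beta_n$ increases with $n$. For $j\ge p-\delta N+1$, the ratio is at least $(1-4\delta)/(1+4\delta)\ge1-8\delta$. Hence
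$$\frac1{\alpha_p}\ge\sum_{i=0}^{\lfloor\delta N\rfloor}(1-8\delta)^i\ge\frac{1-e^{-8\delta^2N}}{8\delta}\ge\frac1{9\delta}.$$
The quantity in (2) equals $|2n+1-N|/(N-n)\le2\delta N/p\le5\delta$. Part (3) follows from Hoeffding's inequality $\sum_{j\le p}\beta_j\le e^{-2\delta^2N}$ [15] and symmetry. □

## 3. Main results

A vector $d$ is a *feasible direction* if $\hat x+td\in F$ for some $t>0$. Every feasible direction satisfies $\langle\hat x,d\rangle\ge0$.

**Condition 3.1.** *If $d$ is a feasible direction and $\langle\hat x,d\rangle=0$, then $-d$ is a feasible direction.*

**Remark 3.1.** If $S$ is piecewise affine, then $F$ is convex and a finite union of polyhedra, hence a polyhedron. Condition 3.1 is then the usual strict complementarity, or nondegeneracy, condition $-\hat x\in\operatorname{ri}N_F(\hat x)$. It involves only the set $F$.

In the next three lemmas, $S$ is piecewise affine and Condition 3.1 holds. We take $G$ and $\rho$ from Lemma 2.2 and put $v=-\hat x$. Note that $F(G)$ is the cone of feasible directions.

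We first separate the linear isometric part of $G$. The use of isometries on limit sets follows Dafermos and Slemrod [9].

**Lemma 3.1.** *There are an orthogonal decomposition $\mathbb R^k=L\oplus M$ and an orthogonal linear map $U:L\to L$ such that:*

(1) *$G(M)\subseteq M$, and $G(\ell+w)=U\ell+Gw$ for $\ell\in L$, $w\in M$;*

(2) *$v\perp\ker(I-U)$;*

(3) *for every unit vector $w\in M$ there is $m\ge1$ with*
$$\|G^mw\|<1\quad\text{or}\quad\sum_{j<m}\langle v,G^jw\rangle<0.$$

*Proof.* If $\|Gc\|=\|c\|$, expand $\|Gx-tGc\|^2\le\|x-tc\|^2$ and let $t\to\infty$. This gives
$$\langle Gx,Gc\rangle\ge\langle x,c\rangle\qquad(x\in\mathbb R^k).\tag{3.1}$$

Let $L$ be a subspace of maximal dimension on which $G$ acts as an orthogonal linear map $U:L\to L$, and let $M=L^\perp$. Taking $c=\pm\ell\in L$ in (3.1) yields $P_LG=UP_L$. So $G(M)\subseteq M$. The vector $G(\ell+w)-Gw$ has norm at most $\|\ell\|$, and its projection onto $L$ is $U\ell$. It therefore equals $U\ell$, which proves (1). By (1) and maximality,
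$$G\text{ acts orthogonally on no nonzero invariant subspace of }M.\tag{3.2}$$
Part (2) holds because $\ker(I-U)$ is a subspace of feasible directions.

For (3), suppose that $\|G^jw\|=1$ for all $j$. The set $\Omega$ of cluster points of this orbit is a compact subset of the unit sphere of $M$, and $G\Omega=\Omega$. By Lemma 2.1(3), $G$ preserves distances on $\Omega$, hence also inner products. So $G|_\Omega$ extends to an orthogonal map $V$ of $\operatorname{span}\Omega$.

Let $K$ be the convex cone generated by $\Omega$, so that $VK=K$. If $x=\sum t_ic_i$ with $t_i\ge0$ and $c_i\in\Omega$, then (3.1) gives $\langle Gx,Vx\rangle\ge\|x\|^2$. Since $\|Gx\|\le\|x\|=\|Vx\|$, we get $Gx=Vx$. By (3.2), $K\cap(-K)=\{0\}$, and therefore $0\notin\operatorname{conv}\Omega$.

By Lemma 2.1(2), the means of $(G^jw)$ converge to some $\bar w\in F(G)$. This point lies in $\operatorname{conv}\Omega$, so it is a nonzero vector of $M$. By (3.2), $-\bar w\notin F(G)$. Condition 3.1 now gives $\langle v,\bar w\rangle<0$, which proves (3). □

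On $M$, the response to a slowly varying input is bounded by the present size of that input, however large the input was earlier.

**Lemma 3.2.** *Put $v'=P_Mv$. There are $\gamma,B>0$ with the following property. Let $\beta_t,\dots,\beta_q>0$ and $W_t,\dots,W_q\in M$ satisfy*
$$W_{n+1}=G(W_n+\beta_nv'),\qquad|\beta_n/\beta_{n+1}-1|\le\gamma\qquad(t\le n<q).$$
*Then $\|W_q\|\le\|W_t\|+B\beta_q$.*

*Proof.* By Lemma 3.1(3) and compactness, there are $m_0$ and $\epsilon>0$ such that every unit vector $w\in M$ admits $1\le m\le m_0$ with
$$\|G^mw\|\le1-\epsilon\quad\text{or}\quad\sum_{j<m}\langle v',G^jw\rangle\le-\epsilon.$$
Define $\Theta Y=G(Y+v')$ on $M$. For $Y=sw$ with $s>0$, we have $\|\Theta^jY-sG^jw\|\le j\|v'\|$. In the first case this gives
$$\|\Theta^mY\|\le(1-\epsilon)s+m_0\|v'\|.$$
In the second case,
$$\|\Theta^mY\|^2\le s^2+\sum_{j<m}\big(2\langle v',\Theta^jY\rangle+\|v'\|^2\big)\le s^2-2\epsilon s+m_0^2\|v'\|^2.$$
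So there is $s_0>0$ such that $\|\Theta^mY\|\le s-\epsilon/2$ whenever $s\ge s_0$. For $\|Y\|<s_0$ we have $\|\Theta Y\|\le s_0+\|v'\|$. Put $R_0=s_0+\|v'\|+\epsilon/2$. We have shown that
$$\|Y\|\le R_0\ \Longrightarrow\ \|\Theta^mY\|\le R_0-\epsilon/2\ \text{ for some }1\le m\le m_0.\tag{3.3}$$

Let $R_1=R_0+m_0\|v'\|$, and choose $\gamma>0$ with $((1+\gamma)^{m_0}-1)R_1\le\epsilon/2$. By nonexpansiveness, it suffices to treat $W_t=0$. The vectors $Y_n=W_n/\beta_n$ satisfy $Y_{n+1}=(\beta_n/\beta_{n+1})\Theta Y_n$.

Suppose that $\|Y_n\|\le R_0$. For $j\le\min\{m_0,q-n\}$ we have $\|\Theta^jY_n\|\le R_1$. The differences $\Delta_j=\|Y_{n+j}-\Theta^jY_n\|$ satisfy $\Delta_0=0$ and $\Delta_j\le(1+\gamma)\Delta_{j-1}+\gamma R_1$, so $\Delta_j\le\epsilon/2$. By (3.3), within $m_0$ steps the sequence either ends or returns to the ball of radius $R_0$. Meanwhile its norm is at most $B:=R_1+\epsilon/2$. Since $Y_t=0$, it follows that $\|Y_q\|\le B$. □

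**Lemma 3.3.** *Let $R\ge\|\hat x\|$. There are $\delta_0\in(0,1/20]$ and $C$ with the following property. Let $N,\delta,p$ be as in Lemma 2.3, with $\delta\le\delta_0$. If $\|z_p-\hat x\|\le R$ and (1.3) holds for $p\le n\le N$ with the parameters (1.5), then*
$$\|z_{N+1}-\hat x\|\le Ce^{-2\delta^2N}.$$

*Proof.* Let $\mu<1$ be the norm of $(I+U)/2$ on the orthogonal complement of $\ker(I-U)$ in $L$. Choose $\delta_0\le1/20$ with
$$5\delta_0\le\gamma,\qquad9\delta_0(2\Lambda+\|v\|)\le\rho/2,\qquad\mu\le e^{-2\delta_0^2}.$$
Put $W_n=\pi_n(z_n-\hat x)$ and $q=N-p$. Nonexpansiveness gives, for $p\le n\le N$,
$$\|z_n-\hat x\|\le R,\qquad\|W_{n+1}\|\le\|W_n\|+\beta_n\|v\|.\tag{3.4}$$

Let $D=\max\{1,2R/\rho\}$. Let $t$ be the first index in $[p,q]$ with $\pi_t\ge D\pi_p$, or $t=q$ if there is none. Since $\sigma_n\ge1/2$ for $n\ge p$,
$$\pi_t\le2D\pi_p,\qquad\|W_t\|\le2DR\pi_p.\tag{3.5}$$
For $t\le n<q$, Lemmas 2.2(3) and 2.3(1) give
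$$\|\sigma_nz_n-\hat x\|\le R\pi_p/\pi_n+(2\Lambda+\|v\|)\alpha_p\le\rho.$$
For these $n$, homogeneity turns (1.3) into
$$W_{n+1}=G(W_n+\beta_nv).$$

By Lemma 3.1(1), this recursion splits over $L$ and $M$. Lemmas 2.3(2) and 3.2 give
$$\|P_MW_q\|\le\|W_t\|+B\beta_q.\tag{3.6}$$
On $L$ we have
$$P_LW_q=U^{q-t}P_LW_t+\sum_{n=t}^{q-1}\beta_nU^{q-n}P_Lv.$$
The corresponding sum over $0\le n\le N$ equals $U^{q-N}\big(\frac{I+U}2\big)^NP_Lv$. Its norm is at most $\mu^N\|v\|$ by Lemma 3.1(2). The added terms have total weight $\pi_t+1-\pi_q$, so
$$\|P_LW_q\|\le\|W_t\|+\|v\|(\mu^N+\pi_t+1-\pi_q).\tag{3.7}$$
Finally, (3.4) gives $\|z_{N+1}-\hat x\|\le\|W_q\|+\|v\|(1-\pi_q)$. Insert (3.5)–(3.7) and apply Lemma 2.3(3). □

**Theorem 3.1.** *Let $S:\mathbb R^k\to\mathbb R^k$ be piecewise affine and nonexpansive, with $F(S)\ne\emptyset$, and assume Condition 3.1. There are $C,c>0$, depending only on $S$, such that for every $N$ the iteration (1.3) with the parameters (1.5) satisfies*
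$$\|z_{N+1}-P_{F(S)}(0)\|\le Ce^{-cN}.$$

*Proof.* Since $\sigma_0=0$, we have $\|z_n-\hat x\|\le\|\hat x\|$ for $n\ge1$. For large $N$, apply Lemma 3.3 with $R=\|\hat x\|$ and $p=\lceil(\frac12-\delta_0)N\rceil$. Then $\delta_0/2\le\delta\le\delta_0$. The remaining values of $N$ are absorbed into $C$. □

One may run the orders $N=1,2,4,\dots$ in turn and keep the last completed output. This gives linear convergence to $\hat x$ in the number of evaluations of $S$, with no constant to be tuned. Almost the same speed is possible under (1.2), along most indices.

**Theorem 3.2.** *Let $0<s<1$. There are a sequence $(\sigma_n)\subseteq[0,1]$ satisfying (1.2) and a set $\mathcal D\subseteq\mathbb N$ of density one, both depending only on $s$, with the following property. For every $S$ as in Theorem 3.1 and every $z_0$,*
$$\|z_n-\hat x\|\le e^{-n^s}\quad\text{for all sufficiently large }n\in\mathcal D.$$

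*Proof.* Choose an integer $m\ge5$ with $(m-4)/(m+2)>s$. For $j\ge4$, put
$$N_j=2j^m,\qquad\delta_j=1/(2j^2),\qquad p_j=j^m-j^{m-2}.$$
These numbers satisfy the hypotheses of Lemma 2.3. Let block $j$ consist of the parameters (1.5) of order $N_j$ with indices $p_j,\dots,N_j$, followed by $j^{m+1}$ ones. Concatenate the blocks, and let $\mathcal D$ be the set of positions of the ones.

On block $j$, the numbers $\alpha_n$ decrease from at most $9\delta_j$ to $0$. Their sum is at least $1-\prod\sigma_n=1-\pi_{p_j}\ge1/2$. As $\sum\delta_j<\infty$, (1.2) holds.

The positions $n$ in block $j$ have order $j^{m+2}$, and only $O(j^{m+1})$ earlier positions lie outside $\mathcal D$. So $\mathcal D$ has density one. Apply Lemma 3.3 with $R=\max\{\|z_0-\hat x\|,\|\hat x\|\}$. Steps with $\sigma_n=1$ do not increase the error. Hence, for large $j$, the error at each position of $\mathcal D$ in block $j$ is at most $Ce^{-j^{m-4}}\le e^{-n^s}$. □

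**Remark 3.2.** (a) Since $\sigma_n=1$ on $\mathcal D$, the same bound holds for $x_{n+1}$, $n\in\mathcal D$, by (1.4). It cannot hold for all indices. If $T$ is the constant mapping $\hat x\ne0$, then $\|x_{n+1}-\hat x\|=(1-b)\alpha_n\|\hat x\|$, which is not summable under (1.2).

(b) By nonexpansiveness, the inertial and error terms of Algorithm 1 move the iterates by at most $\sum_n(\theta_n\|x_n-x_{n-1}\|+\|\varepsilon_n\|)$. So Theorem 3.1 persists if each summand is $O(2^{-N})$. The rule in [1, Remark 3.2] can enforce this for the inertial term.

We now show that Condition 3.1 is the exact requirement on the fixed point set.

**Theorem 3.3.** *Let $b\in[0,1)$, and let $F\subseteq\mathbb R^k$ be a nonempty polyhedron with $0\notin F$ that violates Condition 3.1. There is a piecewise affine nonexpansive $T$ with $F(T)=F$ such that, for some $c,C>0$,*
$$c/N\le E_N(T\circ T_b)\le C/N\qquad(N\ge1).$$

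*Proof.* The upper bound is Lemma 2.2(4). For the lower bound, use the coordinates $(x-\hat x)/\|\hat x\|$. The target becomes $0\in F$, and the old origin becomes a unit vector $v\in N_F(0)$. The iteration reads
$$z_{n+1}=TT_b(\sigma_nz_n+\alpha_nv).$$

There is a feasible unit direction $d\perp v$ such that $-d$ is not feasible. Hence some $g\in N_F(0)$ has $\langle g,d\rangle<0$. Put $\nu=(v+sg)/\|v+sg\|$ with $s>0$. Then $\nu\in N_F(0)$ and $\kappa:=-\langle\nu,d\rangle>0$. Take $s$ so small that $\epsilon:=\|\nu-v\|\le1$ and $N_F(x)\subseteq N_F(0)$ for all $x\in F$ with $\|x\|\le\epsilon$. Define
$$H=\{x:\langle\nu,x\rangle\le0\},\qquad T=P_FP_H.$$
This is a piecewise affine nonexpansive retraction onto $F$.

Say that $z$ *has level* $m\in[0,1]$ if
$$z\in F,\qquad\|z\|\le\epsilon m,\qquad\langle z,d\rangle\ge\kappa m.$$
Such pairs $(z,m)$ form a convex set containing $(0,0)$.

*Claim. If $z$ has level $m$ and $0\le a\le1-m$, then $T(z+av)$ has a level $m+t$ with $0\le t\le a$ and $m+t\ge a/2$.*

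Take $t=\max\{0,\langle\nu,z+av\rangle\}$. Then $t\le a$, and $t\ge a/2-m$ because $\langle\nu,v\rangle\ge1/2$. We have $T(z+av)=P_F(z+av-t\nu)$ and $P_F((a-t)v)=0$. Therefore
$$\|T(z+av)\|\le\|z+t(v-\nu)\|\le\epsilon(m+t)\le\epsilon.$$
It follows that $z+av-t\nu-T(z+av)\in N_F(0)$. Pairing with $d$ gives $\langle T(z+av),d\rangle\ge\kappa(m+t)$, and the claim is proved.

Suppose that $z_n$ has level $m_n$. By the claim, $T(\sigma_nz_n+\alpha_nv)$ has level $\sigma_nm_n+t$ with $0\le t\le\alpha_n$. Thus
$$T_b(\sigma_nz_n+\alpha_nv)=z'+(1-b)\alpha_nv,$$
where $z'$ has level $\sigma_nm_n+bt\le1-(1-b)\alpha_n$. Apply the claim again. With $c_0=(1-b)/2$, the point $z_{n+1}$ has a level
$$m_{n+1}\ge\max\{\sigma_nm_n,\ c_0\alpha_n\}.$$
Since $\sigma_0=0$, we may start from $(z_0,m_0)=(0,0)$, and then $m_1\ge c_0$. Moreover $m_{n+1}\ge m_n(1-m_{n+1}/c_0)$, so $1/m_{n+1}\le1/m_n+1/c_0$ for $n\ge1$. Hence $\|z_N\|\ge\kappa m_N\ge\kappa c_0/N$. □

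## 4. Applications to monotone inclusion and best approximation problems

Call an operator *polyhedral* if its graph is a finite union of polyhedra. The resolvent $J_{\eta\Phi}=(I+\eta\Phi)^{-1}$ of a polyhedral maximal monotone operator is single-valued and polyhedral, hence piecewise affine. We recall the encoding used in [1].

**Proposition 4.1** (Davis and Yin [10]). *Let $\Phi,\Psi$ be maximal monotone, let $\Pi$ be $\lambda$-cocoercive, and let $0<\eta<2\lambda$. Then*
$$T=J_{\eta\Phi}\circ(2J_{\eta\Psi}-I-\eta\Pi\circ J_{\eta\Psi})+I-J_{\eta\Psi}$$
*is nonexpansive, and $\operatorname{zer}(\Phi+\Psi+\Pi)=J_{\eta\Psi}(F(T))$.*

**Corollary 4.1.** *In Proposition 4.1, let the three operators on $\mathbb R^k$ be polyhedral, and let their sum have a zero. Suppose that $F(T)$ satisfies Condition 3.1. Then (1.3), with $S=T\circ T_b$ and the parameters (1.5), satisfies*
$$\|J_{\eta\Psi}z_{N+1}-J_{\eta\Psi}\hat x\|\le Ce^{-cN}$$
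*for some $C,c>0$. The point $J_{\eta\Psi}\hat x$ is a zero of the sum. If $\Psi=0$, it is the zero of least norm.*

*Proof.* Apply Theorem 3.1 and the nonexpansiveness of $J_{\eta\Psi}$. □

If the origin is replaced by another anchor $u$, Condition 3.1 holds for almost every choice.

**Corollary 4.2.** *Let $S:\mathbb R^k\to\mathbb R^k$ be piecewise affine and nonexpansive, with $F=F(S)\ne\emptyset$. For every $u$ outside a finite union of hyperplanes, there are $C,c>0$ such that the iteration*
$$z_{n+1}=S(\sigma_nz_n+(1-\sigma_n)u)$$
*with the parameters (1.5) satisfies $\|z_{N+1}-P_Fu\|\le Ce^{-cN}$.*

*Proof.* After a translation, Theorem 3.1 applies whenever $u-P_Fu\in\operatorname{ri}N_F(P_Fu)$. On the relative interior of a face $F'$ of $F$, the normal cone is a fixed polyhedral cone $K'$ of dimension $k-\dim F'$. An exceptional $u$ lies in the sum of some $F'$ and a proper face of $K'$. There are finitely many such sums, each of dimension less than $k$. □

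For example, $S$ may be a product of projections onto half-spaces with a common point. This is the Halpern-type approach to best approximation studied by Bauschke [3], with one anchoring step per sweep.

## 5. Applications to image restoration problems

Let $\Gamma\in\mathbb R^{l\times k}$, and let $\eta>0$ satisfy $\eta\|\Gamma\|^2<2$. The solutions of (1.1) are the fixed points of the piecewise affine nonexpansive mapping
$$Tx=\operatorname{soft}_{\eta\tau}\big(x-\eta\Gamma^*(\Gamma x-y)\big),\tag{5.1}$$
where $\operatorname{soft}_a(t)=\operatorname{sign}(t)\max\{|t|-a,0\}$ acts on each coordinate. With this $T$, Algorithm 1 becomes Algorithm 3 of [1].

Nonuniqueness can persist under noise. Let $\Gamma$ be the periodic motion blur that averages $m\ge2$ adjacent pixels, where $m$ divides $k$. Then $\ker\Gamma\ne\{0\}$ and $\Gamma^*\mathbf 1=\mathbf 1$, where $\mathbf 1$ is the vector of ones. The observations $y=\Gamma x+\tau\mathbf 1+\zeta$, with $x>0$ and $\zeta\in\ker\Gamma^*$, form an open set. For each of them, every nonnegative point of $x+\ker\Gamma$ solves (1.1).

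**Theorem 5.1.** *Fix $\Gamma$, $\tau>0$, $\eta$ as above and $b\in[0,1)$. For every $y$ outside a finite union of hyperplanes of $\mathbb R^l$, the solution set of (1.1) satisfies Condition 3.1. For such $y$, the iteration (1.3), with $S=T\circ T_b$ and the parameters (1.5), approximates the minimum-norm solution with error $O(e^{-cN})$ for some $c>0$.*

*Proof.* Let $\mathcal E$ be the set of indices at which $\Gamma^*(y-\Gamma\hat x)$ has absolute value $\tau$. If $\mathcal E$ is empty, the only solution is $0$, and Condition 3.1 holds. Otherwise, change the signs of columns so that these entries equal $\tau$. Let $A$ consist of the columns indexed by $\mathcal E$, which are all nonzero. The solutions vanish outside $\mathcal E$, and the solution set is [21]
$$F=\{x\in\mathbb R^{\mathcal E}:\ x\ge0,\ Ax=A\hat x\}.$$
The optimality conditions for its point of least norm give $\hat x=(A^*\mu)_+$ for some $\mu\in V:=\operatorname{ran}A$.

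Suppose that no entry of $A^*\mu$ is zero. A feasible direction $d$ satisfies $Ad=0$, and $d_i\ge0$ wherever $\hat x_i=0$. Therefore
$$\langle\hat x,d\rangle=\sum_{i\in\mathcal E:\ \hat x_i=0}|(A^*\mu)_i|\,d_i.$$
If this sum vanishes, all these $d_i$ vanish, and $-d$ is feasible. So Condition 3.1 holds.

Otherwise $\mu$ lies in the hyperplane of $V$ orthogonal to some column of $A$. We have $y=A(A^*\mu)_++\zeta$, where $\zeta$ belongs to the affine space $\{A^*\zeta=\tau\mathbf 1\}$ of dimension $l-\dim V$. So $y$ lies in a piecewise affine image of an affine space of dimension $l-1$. There are finitely many choices of $\mathcal E$, of the signs and of the column. This proves the first assertion, and Theorem 3.1 gives the second. □

In particular, the conclusion holds almost surely when the noise in $y$ has a density. For the exceptional observations there is an infinite hierarchy of optimal rates.

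**Theorem 5.2.** *Let $r\ge1$ be an integer and $b\in[0,1)$. There is a problem (1.1) in $\mathbb R^{2r+1}$, with $\tau=1$ and $\|\Gamma\|\le1$, such that the mapping (5.1) with $\eta=1$ satisfies, for some $c,C>0$,*
$$cN^{-r}\le E_N(T\circ T_b)\le CN^{-r}\qquad(N\ge1).$$

*Proof.* **Step 1: the problem.** Put $d=2r$ and $\kappa=(d+1)^{-1/2}$. Choose $\epsilon>0$ with $\epsilon(1+1/\kappa)\le1/(4\sqrt d)$, so that $\epsilon<1/2$. Let
$$s(q)=q(1-b+bq),\qquad\phi(q)=\frac1{1-s(q)}.$$
The function $\phi$ has a simple pole at $q=1$. Hence, on $(0,\epsilon)$, the rational function $\phi^r$ is not a linear combination of the $2r-1$ functions $1,\phi^m,q\phi^m$ with $1\le m<r$.

Point evaluations span the dual of any finite-dimensional space of functions. So there is a functional $\mathcal L\psi=\sum_{j=1}^dc_j\psi(q_j)$, with $q_j\in(0,\epsilon)$ and $\sum c_j^2=1$, such that
$$\mathcal L1=0,\qquad\mathcal L\phi^m=\mathcal L(q\phi^m)=0\quad(1\le m<r),\qquad\mathcal L\phi^r>0.\tag{5.2}$$

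Take an orthonormal basis $u_0,\dots,u_d$ of $\mathbb R^{d+1}$. Define $Qu_0=u_0$ and $Qu_j=q_ju_j$ for $j\ge1$, and set
$$e_0=\kappa\sum_{j=0}^du_j,\quad\hat x=\sum_{j=1}^dc_ju_j,\quad h=\frac1{\kappa d}\sum_{j=1}^du_j,\quad\mathbf 1=h+\sqrt{d-1/d}\;\hat x.$$
The unit vector $\hat x$ is orthogonal to $u_0$, $e_0$ and $h$. Moreover,
$$\langle\mathbf 1,u_0\rangle=0,\quad\langle\mathbf 1,e_0\rangle=1,\quad\|\mathbf 1\|^2=d+1,\quad\|h-e_0\|^2=1/d.$$
So $\mathbf 1-e_0$ is a vector of norm $\sqrt d$ in $e_0^\perp$. It is therefore the sum of an orthonormal basis $e_1,\dots,e_d$ of $e_0^\perp$. Use $e_0,\dots,e_d$ as coordinate vectors. Then $\mathbf 1$ is the vector of ones, $\hat x_0=0$, and
$$\hat x_i\ge\frac{1-d^{-1/2}}{\sqrt d}\ge\frac1{4\sqrt d}\qquad(i\ge1).$$

Let $\Gamma=(I-Q)^{1/2}$. Since $\mathbf 1\perp\ker\Gamma=\mathbb Ru_0$, we can choose $y$ with $\Gamma^*(y-\Gamma\hat x)=\mathbf 1$. Then $\hat x$ solves (1.1). All solutions lie in $\hat x+\mathbb Ru_0$, so $\hat x$ is the one of least norm.

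**Step 2: the dynamics.** We have $T(\hat x+w)=\operatorname{soft}_1(\hat x+Qw+\mathbf 1)$. On the convex set
$$\mathcal C=\{w:\ \|w\|\le1,\ 0\le\langle w,u_0\rangle\le\epsilon/\kappa\}$$
we have $\|Qw\|\le1/(4\sqrt d)$. Hence $T(\hat x+w)=\hat x+Kw$ there, where
$$Kw=Qw+f(w)e_0,\qquad f(w)=\max\{0,-\langle e_0,Qw\rangle\}.$$
The mapping $K$ is $Q$ followed by a projection onto a half-space. It is positively homogeneous and nonexpansive on the whole space.

Let $w\in\mathcal C$ and $m=\langle w,u_0\rangle$. Then $0\le f(w)\le\epsilon-\kappa m$, so $\langle Kw,u_0\rangle=m+\kappa f(w)\in[0,\epsilon/\kappa]$. Thus $K\mathcal C\subseteq\mathcal C$. As $-\hat x\in\mathcal C$, a run with $\sigma_0=0$ evaluates $T$ only on $\hat x+\mathcal C$.

For such a run, now put $\pi_n=\sigma_n\cdots\sigma_{N-1}$, $\pi_N=1$ and $\beta_n=\pi_{n+1}-\pi_n$. Then $(\beta_0,\dots,\beta_{N-1})$ is a probability vector, and every probability vector with $\beta_0>0$ arises in this way. The vectors $W_n=\pi_n(z_n-\hat x)$ satisfy
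$$W_0=0,\qquad W_{n+1}=KK_b(W_n-\beta_n\hat x),\qquad W_N=z_N-\hat x,\tag{5.3}$$
where $K_b=(1-b)I+bK$.

Let $A=s(Q)$, and put $\beta_n=0$ for $n\ge N$. We compare (5.3) with the linear recursion
$$V_0=0,\qquad V_{n+1}=A(V_n-\beta_n\hat x).$$
Its terms lie in $u_0^\perp$, where $A$ has norm at most $1/2$. Put $g_t=\kappa\mathcal L(s^t)$ and $g'_t=\kappa\mathcal L(qs^t)$. Both sequences are $O(2^{-t})$, and $g_0=0$. We have
$$-\langle e_0,V_n\rangle=\sum_{j\le n}\beta_jg_{n-j},\qquad-\langle e_0,Q(V_n-\beta_n\hat x)\rangle=\sum_{j\le n}\beta_jg'_{n-j}.\tag{5.4}$$
Since $\sum_t\binom{t+m-1}{m-1}s^t=\phi^m$, (5.2) gives
$$\sum_tt^ig_t=\sum_tt^ig'_t=0\quad(0\le i\le r-2),\qquad\omega:=\sum_tt^{r-1}g_t>0.\tag{5.5}$$

**Step 3: the lower bound.** Let $\Delta=\|W_N\|$. Expanding (5.3) gives
$$W_{n+1}=A(W_n-\beta_n\hat x)+bf_nQe_0+f'_ne_0,\qquad f_n,f'_n\ge0.$$
With $\Sigma=\sum_{n<N}(bf_n+f'_n)$, it follows that
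$$\kappa\Sigma=\langle W_N,u_0\rangle\le\Delta,\qquad\|W_n-V_n\|\le\Sigma\quad(n\le N).$$
Also $\langle e_0,W_n\rangle\ge0$, because $W_n$ lies in the range of $K$. Hence
$$-\langle e_0,V_n\rangle\le\Delta/\kappa\quad(n\le N),\qquad\|V_n\|\le2^{N-n}(1+1/\kappa)\Delta\quad(n\ge N).$$
By (5.4) and (5.5),
$$\omega=\sum_j\beta_j\sum_t(t+j)^{r-1}g_t=-\sum_{n\ge0}n^{r-1}\langle e_0,V_n\rangle\le C_1N^r\Delta.$$
The constant $C_1$ does not depend on $N$ or on the $\sigma_n$. This proves the lower bound.

**Step 4: the upper bound.** It suffices to treat $N\ge2r$. Let $\ell=\lfloor N/(2r)\rfloor$, and choose the probability vector with generating function
$$\sum_n\beta_n\zeta^n=\ell^{-r}(1+\zeta+\dots+\zeta^{\ell-1})^r.$$
It is supported in $[0,N/2]$, so $\|V_N\|\le2^{-N/2}$. After multiplication by $(1-\zeta)^{r-1}$, this polynomial has coefficients of absolute value at most $2^{r-1}\ell^{-r}$.

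By (5.5), the generating functions of $(g_t)$ and $(g'_t)$ are products of $(1-\zeta)^{r-1}$ with functions analytic in $|\zeta|<2$. The latter have absolutely summable coefficients. Therefore both expressions in (5.4) have absolute value at most $\kappa\chi$ for all $n$, where $\chi=C_2N^{-r}$ and $C_2$ does not depend on $N$.

Consequently $f$ vanishes at both evaluations of $K$ in every step of the shifted sequence $V_n+\chi u_0$. This sequence thus obeys the recursion in (5.3), starting from $\chi u_0$. By nonexpansiveness, $\|W_N-V_N-\chi u_0\|\le\chi$. Hence
$$\|z_N-\hat x\|\le2\chi+2^{-N/2}=O(N^{-r}).\qquad\square$$

## 6. Conclusion

For piecewise affine nonexpansive mappings of $\mathbb R^k$, scalar shrinkage can select the minimum-norm fixed point with exponential accuracy. Under strict complementarity, the binomial parameters achieve this with no information about the mapping (Theorem 3.1). This covers almost every observation in the restoration problem (Theorem 5.1). For a polyhedron that avoids the origin and violates the condition, no order better than $1/N$ can be guaranteed (Theorem 3.3). Exceptional restoration problems realize every order $N^{-r}$ (Theorem 5.2).

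The constants in Theorem 3.1 come from a compactness argument and are not explicit. The lower bounds concern runs from the origin, with constant relaxation and no inertial or error terms. We do not know whether $E_N(S)$, for a piecewise affine nonexpansive $S$, must be either exponentially small or of exact order $N^{-r}$ for an integer $r$.
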